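# Locally Oriented Bandwidth Matrices for Kernel Density Estimation: a Logarithmic Price in the Plane and a Polynomial Price in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A full bandwidth matrix lets a kernel point in any direction, and a locally adaptive estimator may choose that direction afresh at every location. We ask whether this choice can be made from the data. For densities with a known upper bound, and squared error integrated over the unit cube, we take as benchmark the best bias–variance bound over all measurable fields of bandwidth matrices. Bias is measured by the error of local affine approximation. In the variance, each location is charged for the smallest window covering it, which gives the usual order when the determinant is constant. For bivariate data we construct a selector, not computationally efficient, that attains the benchmark to within a factor of order $\log^4 n$. In every dimension $d\ge3$, every estimator misses the benchmark by a power of $n$ in the worst case, although the benchmark for diagonal matrices remains attainable up to logarithms. The failure persists for fields of constant determinant when $d\ge4$, and for fields in which only the rotation varies when $d\ge5$.

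*Key words:* balloon estimator, full bandwidth matrix, mean integrated squared error, minimax, oracle inequality, orientation, point–line incidence

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$. The locally adaptive, or balloon, kernel estimator is

$$\hat f(x;\mathbf H(x))=n^{-1}|\mathbf H(x)|^{-1/2}\sum_{i=1}^nK\{\mathbf H(x)^{-1/2}(x-X_i)\}. \tag{1}$$

The positive-definite matrix $\mathbf H(x)$ fixes the size, shape and orientation of the window used at $x$. We take $K$ to be a continuous, spherically symmetric density vanishing outside the unit ball.

The benefits of orienting a single, global kernel are well documented (Wand & Jones, 1993). Duong & Hazelton (2005) developed cross-validation selectors for a global full matrix. They stressed that orientation has no univariate counterpart, and closed by naming adaptive estimation as a challenge for future work. Local matrices have been studied by Terrell & Scott (1992) and Sain (2002), among others. Their appeal is that a curved ridge or edge calls for a different orientation at each of its points.

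Local choice of a scalar bandwidth is well understood (Goldenshluger & Nemirovski, 1997; Lepski *et al.*, 1997), and there is a developed theory for diagonal matrices (Goldenshluger & Lepski, 2014; Lepski, 2015). There are also results on adaptation to one unknown orientation shared by all locations (Varet *et al.*, 2019; Lepski & Rebelles, 2020; Ammous *et al.*, 2023). In image analysis, wedgelets, curvelets and bandelets follow a varying orientation, with guarantees that assume regular edges or flows (Donoho, 1999; Candès & Donoho, 2004; Le Pennec & Mallat, 2005). We know of no published oracle inequality for (1) in which the orientation is an unrestricted function of $x$.

In this paper we show that the existence of such an inequality depends on the dimension. In section 2 we define a bias–variance benchmark for bounded densities on the unit cube. It discourages abrupt changes in window volume, but places no restriction on shape or orientation. In section 3 we describe a selector of local matrices. Section 4 contains the main results. In the plane the selector attains the benchmark up to a logarithmic factor, and in three or more dimensions no estimator does so uniformly. Orientation is responsible, because the diagonal benchmark is attainable up to logarithms in every dimension. Section 5 lists the questions left open, and all proofs are in the appendix.

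## 2. Ideal local bandwidth matrices

Fix $M\ge1$, and let $\mathcal F$ be the set of Borel densities on $\mathbb R^d$ with $0\le f\le M$. Let $S=[0,1]^d$. A *field* is a Borel map $\mathbf H$ from $S$ to the set $\mathcal H$ of symmetric positive-definite matrices with eigenvalues at most one. We write

$$E_x=\{x+\mathbf H(x)^{1/2}u:\|u\|<1\},\qquad v(x)=|\mathbf H(x)|^{1/2},$$

and call $E_x$ the *window* at $x$. Performance is measured by the mean integrated squared error

$$\mathrm{MISE}(\mathbf H)=\mathbb E\int_S\{\hat f(x;\mathbf H(x))-f(x)\}^2\,dx .$$

The infimum of MISE over all fields is an unsuitable target, since it rewards accidental cancellation of bias. Devroye & Lugosi (2000) showed that the analogous $L_1$ target is unattainable even on the line. As is customary in spatial adaptation, we replace the bias by

$$b(x)=\inf_{\ell\text{ affine}}\ \sup_{y\in E_x}|f(y)-\ell(y)|.$$

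This is lower semicontinuous in $(x,\mathbf H(x))$, hence measurable. For the variance we use

$$w(y)=\sup\{1/v(x):x\in S,\ y\in E_x\},\qquad V(\mathbf H)=\int_{\mathbb R^d}w(y)\,dy,$$

where the supremum of the empty set is zero. Each location is thus charged for the smallest window that covers it. Our benchmark is

$$\mathcal B_n(f,\mathbf H)=\int_Sb(x)^2\,dx+n^{-1}V(\mathbf H). \tag{2}$$

Since $x\in E_x$,

$$1\le\int_Sv(x)^{-1}dx\le V(\mathbf H). \tag{3}$$

The bias of (1) is at most $2b(x)$ in absolute value, and its variance is at most $MR(K)/\{nv(x)\}$, where $R(K)=\int K^2$. Therefore

$$\mathrm{MISE}(\mathbf H)\le\max\{4,MR(K)\}\,\mathcal B_n(f,\mathbf H). \tag{4}$$

An oracle that supplies the field can consequently achieve the benchmark, up to a constant.

If the determinant is constant, then $|\mathbf H|^{-1/2}\le V(\mathbf H)\le3^d|\mathbf H|^{-1/2}$. The second term of (2) then has the order of the usual integrated variance, however irregular the orientation. More generally, if $v(y)\le Cv(x)$ whenever $y\in E_x\cap S$, then $\int_Sw\le C\int_S1/v$. Proposition 1 below shows that $V$ cannot be replaced by $\int_S1/v$ when $d\ge3$, even for diagonal matrices.

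## 3. Selection of local bandwidth matrices

The selector compares kernel estimates with a pilot estimate, which is built from patches. A *patch* consists of a set $T$, an affine function $\psi$ and a number $\rho\in n^{-1}\mathbb Z\cap[0,3M]$. It acts on a function $g$ by replacing $g(x)$, for each $x\in T$, with the nearest point of $[\psi(x)-\rho,\psi(x)+\rho]$. For a finite sequence $\pi$ of patches, let $g_\pi$ be the result of applying them in order to the zero function and then truncating to $[0,M]$.

We use one of two finite dictionaries $\mathcal P$ of patches.

* *Full matrices, $d=2$.* The set $T$ is a closed triangle. Each of its sides lies on a line through two points of $2^{-J}\mathbb Z^2\cap[-1,2]^2$, where $J=\lceil\log_2(64n)\rceil$. At the vertices, $\psi$ takes values in $n^{-1}\mathbb Z\cap[0,M]$.
* *Diagonal matrices, any $d$.* The set $T\subset S$ is a product of closed dyadic intervals, each of length at least $1/(4dn)$. At its lowest corner and the $d$ adjacent corners, $\psi$ takes values in $(2dn)^{-1}\mathbb Z\cap[-M,2M]$.

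In both cases $\log|\mathcal P|=O(\log n)$. Put $\Delta_\pi=|\pi|\log(2|\mathcal P|)$, where $|\pi|$ is the length of $\pi$. The pilot is $\tilde f=g_{\hat\pi}$, where $\hat\pi$ minimizes

$$\int_Sg_\pi^2-\frac2n\sum_{X_i\in S}g_\pi(X_i)+\frac{7M\Delta_\pi}{n}. \tag{5}$$

A minimizer exists because the first two terms are bounded. Ties are broken in a fixed order.

Now enumerate a countable dense subset of $\mathcal H$, or of its diagonal members in the diagonal case. Let $\hat{\mathbf H}(x)$ be the first matrix $\mathbf G$ in the list that comes within $1/n$ of the infimum of

$$\{\hat f(x;\mathbf G)-\tilde f(x)\}^2+n^{-1}|\mathbf G|^{-1/2}. \tag{6}$$

The pilot does the statistical work, and (6) converts it into an estimator of the form (1). We do not have an efficient algorithm for minimizing (5).

## 4. Risk analyses

### 4.1. Upper bounds

**Theorem 1**

*Let $d=2$, and let $\hat{\mathbf H}$ be the full matrix selector. There is a constant $C$, depending only on $K$ and $M$, such that for all $n\ge2$ and all $f\in\mathcal F$,*

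$$\mathrm{MISE}(\hat{\mathbf H})\le C\inf_{\mathbf H}\left\{\int_Sb(x)^2dx+\frac{\log^4n}{n}V(\mathbf H)\right\},$$

*where the infimum is over all fields.*

The natural approach would be to approximate $f$ using a small number of the oracle's own windows. This meets a geometric obstacle. The unit square contains $\delta^{-3/2+o(1)}$ point–line pairs in which each point is at distance at least $\delta$ from all the other lines. The exponent is sharp (Cohen *et al.*, 2024; Pohoata, 2026). For windows of length one and width $\delta$, however, the benchmark pays for only about $1/\delta$ parameters.

We show instead that the centres of the windows can be covered by few *triangles* whose sides lie in windows. The density need not be nearly affine inside such a triangle. It is nearly affine on the boundary, and this determines its value at any interior point whose own window is long enough to reach the boundary on both sides.

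Theorem 1 gives rates for smoothness along directions that are unknown and vary arbitrarily.

**Corollary 1**

*Let $d=2$, $0<\beta_1,\beta_2\le2$ and $\beta^{-1}=\beta_1^{-1}+\beta_2^{-1}$. Suppose that $f\in\mathcal F$, and that there is a Borel choice of orthonormal bases $e_1(x),e_2(x)$ with the following property. For each $x\in S$, some affine $\ell_x$ satisfies*

$$|f\{x+u_1e_1(x)+u_2e_2(x)\}-\ell_x(u)|\le A(|u_1|^{\beta_1}+|u_2|^{\beta_2}),\qquad\|u\|<1.$$

*Then $\mathrm{MISE}(\hat{\mathbf H})\le C(\log^4n/n)^{2\beta/(2\beta+1)}$ for $n\ge2$, with $C$ depending only on $K$, $M$ and $A$.*

Up to the logarithm, this is the familiar minimax rate for anisotropic smoothness along known, fixed axes. The selector uses none of $\beta_1$, $\beta_2$, $A$ or the bases.

For comparison we record the diagonal case. It follows from standard ideas about dyadic boxes (compare Donoho, 1997).

**Theorem 2**

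*Let $d\ge1$, and let $\hat{\mathbf H}$ be the diagonal selector. The conclusion of theorem 1 holds with the infimum taken over diagonal fields, with $\log^dn$ in place of $\log^4n$, and with $C$ depending also on $d$.*

### 4.2. Lower bounds

**Theorem 3**

*Consider any one of the following cases:*

(a) *$d\ge3$, $\gamma<1/26$, and all fields are allowed;*

(b) *$d\ge4$, $\gamma<1/86$, and the field must have constant determinant;*

(c) *$d\ge5$, $\gamma<1/202$, and the field must have constant eigenvalues.*

*For all sufficiently large $n$ and every estimator $\check f$, there are a density $f\in\mathcal F$ and an allowed field $\mathbf H$ such that*

$$\mathbb E\int_S(\check f-f)^2\ge n^\gamma\,\mathcal B_n(f,\mathbf H). \tag{7}$$

The estimator $\check f$ need not be of kernel type, and the density may depend on $n$. By (4), the gap also holds relative to the actual MISE of the oracle's kernel estimator. In case (c) the oracle does no more than rotate one fixed kernel from point to point. We have not tried to optimize the exponents.

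In the construction, thin slabs of high density cross thin slabs of low density. The crossings contain many small blocks, each of which may be high or low, and each of which receives a bounded expected number of observations. The data cannot reveal their values. Nevertheless, through most points of a block there is a long tilted window on which the density is constant.

To arrange the tilts we combine the sphere construction of Behrend (1946) with arithmetic in a number field of high degree. Arithmetic constructions of separated point–line pairs were developed by Hunter *et al.* (2026), and the use of such fields for this purpose is due to Pohoata (2026). Our problem needs two compatible families of lines, one for each value of a block, and good windows almost everywhere else.

A much simpler version of the construction explains the form of our benchmark.

**Proposition 1**

*Let $d\ge3$ and $\gamma<1/3$. If $V(\mathbf H)$ is replaced by $\int_S1/v$ in (2), then the conclusion of theorem 3 holds with diagonal fields.*

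### 4.3. Comparison of bandwidth classes

Table 1 collects the results.

Table 1. *Order of the smallest worst-case ratio of risk to the benchmark (2), for four classes of fields*

| Fields | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Diagonal | $\le\log^2n$ | $\le\log^3n$ | $\le\log^4n$ | $\le\log^dn$ |
| Full | $\le\log^4n$ | $\ge n^{1/26-o(1)}$ | $\ge n^{1/26-o(1)}$ | $\ge n^{1/26-o(1)}$ |
| Constant determinant | $\le\log^4n$ | open | $\ge n^{1/86-o(1)}$ | $\ge n^{1/86-o(1)}$ |
| Constant eigenvalues | $\le\log^4n$ | open | open | $\ge n^{1/202-o(1)}$ |

## 5. Conclusions

For bivariate data, a freely varying kernel orientation can be learned at logarithmic cost, relative to the benchmark (2). From three dimensions onwards the worst-case cost is polynomial. Duong & Hazelton (2005) cautioned against carrying univariate intuition over to multivariate smoothing. For local orientation, the bivariate case is an unreliable guide as well. A uniform guarantee in higher dimensions must restrict either the densities or the fields.

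Besides the open entries of Table 1, we have not determined the sharp powers of $n$ and $\log n$. Nor do we know whether theorem 1 holds with $\int_S1/v$ in place of $V$. The main practical question is whether its guarantee can be achieved in polynomial time.

## References

Ammous, S., Dedecker, J. & Duval, C. (2023). Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences. arXiv:2305.13572.

Barron, A., Birgé, L. & Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113**, 301–413.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* **32**, 331–332.

Candès, E. J. & Donoho, D. L. (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* **57**, 219–266.

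Cohen, A., Pohoata, C. & Zakharov, D. (2024). Lower bounds for incidences. arXiv:2409.07658.

Devroye, L. & Lugosi, G. (2000). Variable kernel estimates: on the impossibility of tuning the parameters. In *High dimensional probability II*, 405–424. Birkhäuser, Boston.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* **25**, 1870–1911.

Donoho, D. L. (1999). Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* **27**, 859–897.

Duong, T. & Hazelton, M. L. (2005). Cross-validation bandwidth matrices for multivariate kernel density estimation. *Scand. J. Statist.* **32**, 485–506.

Goldenshluger, A. & Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* **159**, 479–543.

Goldenshluger, A. & Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6**, 135–170.

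Hunter, Z., Pohoata, C., Verstraete, J. & Zhang, S. (2026). Large point-line matchings and small Nikodym sets. arXiv:2601.19879.

Le Pennec, E. & Mallat, S. (2005). Sparse geometric image representations with bandelets. *IEEE Trans. Image Process.* **14**, 423–438.

Lepski, O. (2015). Adaptive estimation over anisotropic functional classes via oracle approach. *Ann. Statist.* **43**, 1178–1242.

Lepski, O., Mammen, E. & Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25**, 929–947.

Lepski, O. & Rebelles, G. (2020). Structural adaptation in the density model. arXiv:2002.10850.

Pohoata, C. (2026). The sharp exponent for the minimal distance problem. arXiv:2607.20422.

Sain, S. R. (2002). Multivariate locally adaptive density estimation. *Comput. Statist. Data Anal.* **39**, 165–186.

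Terrell, G. R. & Scott, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* **20**, 1236–1265.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer, New York.

Varet, S., Lacour, C., Massart, P. & Rivoirard, V. (2019). Numerical performance of Penalized Comparison to Overfitting for multivariate kernel density estimation. arXiv:1902.01075.

Wand, M. P. & Jones, M. C. (1993). Comparison of smoothing parameterizations in bivariate kernel density estimation. *J. Amer. Statist. Assoc.* **88**, 520–528.

## Appendix: proofs of theorems

### Proof of theorems 1 and 2

Write $\|\cdot\|_S$ for the norm of $L_2(S)$. The constants $C$ depend only on $d$, $K$ and $M$. The first lemma reduces the problem to one of approximation, by a standard penalization argument (Barron *et al.*, 1999).

**Lemma 1**

*For every sequence $\pi$ and every field $\mathbf H$, diagonal in the diagonal case,*

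$$\mathrm{MISE}(\hat{\mathbf H})\le C\{\|g_\pi-f\|_S^2+n^{-1}|\pi|\log n+\mathcal B_n(f,\mathbf H)\}.$$

*Proof.* Let $\Gamma(g)=\int_Sg^2-2n^{-1}\sum_{X_i\in S}g(X_i)$ and $u_\pi=(g_\pi-f)1_S$. Then

$$\Gamma(g_\pi)-\Gamma(f)=\|u_\pi\|_S^2-2\nu_\pi,\qquad\nu_\pi=n^{-1}\sum_i\{u_\pi(X_i)-\mathbb Eu_\pi(X_i)\}.$$

We have $|u_\pi|\le M$, $\operatorname{Var}u_\pi(X_1)\le M\|u_\pi\|_S^2$ and $\sum_\pi e^{-\Delta_\pi}=2$. By Bernstein's inequality and a union bound, with probability at least $1-4e^{-z}$ every $\pi$ satisfies

$$2|\nu_\pi|\le2\left\{\frac{2M\|u_\pi\|_S^2(\Delta_\pi+z)}{n}\right\}^{1/2}+\frac{8M(\Delta_\pi+z)}{3n}\le\frac12\|u_\pi\|_S^2+\frac{7M(\Delta_\pi+z)}{n}.$$

On this event, the definition of $\hat\pi$ gives

$$\|\tilde f-f\|_S^2\le3\|u_\pi\|_S^2+28M(\Delta_\pi+z)/n.$$

Integrating the tail bound yields $\mathbb E\|\tilde f-f\|_S^2\le3\|u_\pi\|_S^2+C(\Delta_\pi+1)/n$.

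The criterion (6) is continuous in $\mathbf G$, so its value at $\hat{\mathbf H}(x)$ exceeds its value at $\mathbf H(x)$ by at most $1/n$. Hence

$$\{\hat f(x;\hat{\mathbf H}(x))-f(x)\}^2\le4\{\hat f(x;\mathbf H(x))-f(x)\}^2+6\{\tilde f(x)-f(x)\}^2+\frac2{nv(x)}+\frac2n.$$

Integrate, take expectations, and use (3) and (4). ∎

Now fix $f$ and a field with $V=V(\mathbf H)<\infty$. Call $x\in S$ *retained* if $v(x)\ge1/n$. By (3), the other points have volume at most $V/n$. The window of a retained point has all its semi-axes in $[1/n,1]$.

Let $\varepsilon_x$ be the smallest number $2^j/n$, with $j\ge0$ an integer, that exceeds $b(x)$. Choose an affine $\ell_x$ with $|f-\ell_x|\le\varepsilon_x$ on $E_x$. Since $b\le M/2$, we have $\varepsilon_x\le\min\{M,2b(x)+1/n\}$, and $\varepsilon_x$ takes $O(\log n)$ values. Suppose that a sequence $\pi$ satisfies

$$|g_\pi(x)-f(x)|\le8\varepsilon_x\quad\text{for all retained }x. \tag{8}$$

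Then $\|g_\pi-f\|_S^2\le C\mathcal B_n(f,\mathbf H)$. By lemma 1, it suffices to achieve (8) with $|\pi|\le CV\log^3n$ for theorem 1, and with $|\pi|\le CV\log^{d-1}n$ for theorem 2.

We use two elementary facts. First, summing a geometric series at each point gives

$$\sum_{j\in\mathbb Z}2^j\operatorname{vol}\{w\ge c2^j\}\le2V/c\qquad(c>0). \tag{9}$$

Second, suppose that $f(x)$ is within distance $e$ of the interval $[\psi(x)-\rho,\psi(x)+\rho]$. Then the error at $x$ after applying the patch is at most the larger of $e$ and the previous error. Errors therefore do not accumulate.

Let $d=2$. For a retained point with semi-axes $h_1\ge h_2$, let $\lambda_x$ and $\delta_x$ be the powers of two satisfying

$$h_1/32<\lambda_x\le h_1/16,\qquad h_2/64<\delta_x\le h_2/32.$$

Thus $2^{-J}\le\delta_x\le\lambda_x/2$. The next lemma is the only place where planarity is needed to count patches.

**Lemma 2**

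*Let $A$ be the set of retained points with given values $\lambda,\delta,\varepsilon$ of $\lambda_x,\delta_x,\varepsilon_x$, and let $\Omega=\bigcup_{x\in A}E_x$. Then $A$ is covered by at most $C\operatorname{vol}(\Omega)\log n/(\lambda\delta)$ triangles of the dictionary. Each has diameter less than $11\lambda$, and each of its sides lies in $E_x$ for some $x\in A$.*

*Proof.* It is enough to treat the points whose major axis has slope in $[-1,1]$, since the others are handled by exchanging the coordinates. For such a point $x=(x_1,x_2)$, write the line of the major axis as $y=y_x(t)$. Then

$$\{(t,y):|t-x_1|\le4\lambda,\ |y-y_x(t)|\le8\delta\}\subset E_x, \tag{10}$$

because $4\sqrt2\lambda/h_1+8\delta/h_2\le(\sqrt2+1)/4<1$.

Consider the points with $x_1\in[m\lambda,(m+1)\lambda)$, for a fixed integer $m$. Let $\Omega_m$ be the part of $\Omega$ lying over this interval. For $t\in\delta\mathbb Z$, let $N(t)$ count the integers $i$ such that $[t,t+\delta)\times[i\delta,(i+1)\delta)\subset\Omega$. By averaging, we can choose

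$$t_\pm\in\delta\mathbb Z\cap[(m\pm2)\lambda,(m\pm2+1)\lambda)\quad\text{with}\quad N(t_\pm)\le\operatorname{vol}(\Omega_{m\pm2})/(\lambda\delta).$$

Put $\tau=(t-t_-)/(t_+-t_-)$. Our points all have $1/4\le\tau\le3/4$.

Write $[i,j]$ for the segment from $(t_-,i\delta)$ to $(t_+,j\delta)$. To each point $x$ attach

$$i=\lfloor y_x(t_-)/\delta\rfloor,\qquad j=\lfloor y_x(t_+)/\delta\rfloor.$$

Then $x$ lies on or above $[i,j]$, at vertical distance less than $\delta$. By (10), the index $i$ takes at most $N(t_-)$ values and $j$ takes at most $N(t_+)$ values. Also by (10), the segments $[i,j]$, $[i+8,j]$ and $[i,j+8]$ lie in $E_x$. Each has horizontal extent at most $5\lambda$ and vertical extent at most $5\lambda+9\delta$, so its length is less than $11\lambda$. Let $\mathcal G$ be the set of all these segments, as $x$ varies.

For a point with indices $(i,j)$, define

$$p=\max\{i':[i',j]\in\mathcal G\}-i,\qquad q=\max\{j':[i,j']\in\mathcal G\}-j.$$

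Both numbers lie in $[8,Cn]$. Group the points having $p\ge q$ according to the values of $i$ and $\lfloor\log q/\log(8/7)\rfloor$. There are at most $CN(t_-)\log n$ groups.

In one group, choose a member with the largest $q$, and denote its values by $j_0,p_0,q_0$. Let $T$ be the triangle bounded by

$$[i,j_0],\qquad[i,j_0+q_0],\qquad[i+p_0,j_0],$$

all of which belong to $\mathcal G$. Measure height above $[i,j_0]$ in units of $\delta$. Then $T$ consists of the points whose height lies between $0$ and $\min\{q_0\tau,p_0(1-\tau)\}$. Since $p_0\ge q_0$, this minimum is at least $q_0/4$ when $1/4\le\tau\le3/4$.

The sum $j+q$ depends only on $i$, so every member of the group has $0\le j-j_0=q_0-q\le q_0/8$. Its height therefore lies between $0$ and $q_0/8+1\le q_0/4$. Hence $T$ covers the whole group.

The points with $p<q$ are covered in the same way, with left and right interchanged, by at most $CN(t_+)\log n$ triangles. Summing over $m$ completes the proof. ∎

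Apply lemma 2 to every triple $(\lambda,\delta,\varepsilon)$. On $\Omega$ we have $w\ge1/(2048\lambda\delta)$. For fixed $\lambda$ and $\varepsilon$, (9) therefore bounds the total number of triangles by $CV\log n$. There are $O(\log^2n)$ such pairs, so we obtain at most $CV\log^3n$ triangles in all.

For a triangle $T$ with parameters $(\lambda,\delta,\varepsilon)$, let $\psi$ interpolate the values of $f$ at the vertices, rounded down to multiples of $1/n$. Put $\rho=3\varepsilon$. On each side of $T$, the density is within $\varepsilon$ of some affine function. That function is within $\varepsilon+1/n$ of $\psi$ at the two ends of the side, and hence along it. Thus $|f-\psi|\le\rho$ on the boundary of $T$.

Let $x\in T$ be any retained point with $\lambda_x\ge\lambda$. Its major semi-axis is at least $16\lambda$, so the line of that axis meets $T$ in a segment contained in $E_x$. The ends of this segment lie on the boundary of $T$, where $|\ell_x-\psi|\le\rho+\varepsilon_x$. The same bound then holds at $x$, and so

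$$|f(x)-\psi(x)|\le\rho+2\varepsilon_x. \tag{11}$$

Apply the patches in order of non-increasing $\lambda$. A retained point $x$ lies in a triangle with parameters $(\lambda_x,\delta_x,\varepsilon_x)$. By (11), the error at $x$ just after this patch is at most $2\rho+2\varepsilon_x=8\varepsilon_x$. Every later patch has $\lambda\le\lambda_x$. If its triangle contains $x$, then by (11) its interval is within $2\varepsilon_x$ of $f(x)$, and the error stays at most $8\varepsilon_x$. Truncation cannot increase the error. This establishes (8) and proves theorem 1.

For theorem 2, let the window at a retained point $x$ have semi-axes $h_1,\dots,h_d$ along the coordinate axes. Choose a dyadic box in $S$ containing $x$, with sides $\delta_i\in(h_i/(4d),h_i/(2d)]$. It lies in $E_x$, and on it $w\ge(4d)^{-d}/\prod_i\delta_i$. Boxes with the same sides have disjoint interiors. For fixed $\delta_1,\dots,\delta_{d-1}$, (9) therefore bounds the number of boxes by $CV$. There are at most $CV\log^{d-1}n$ boxes in all.

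For each box, take a point $x$ that produced it and has the smallest $\varepsilon_x$. Round the values of $\ell_x$ at the $d+1$ specified corners towards zero. This gives an admissible $\psi$ within $1/n$ of $\ell_x$ on the box. With $\rho=2\varepsilon_x$, the interval of the patch contains $f$ throughout the box. No patch then increases any error, and (8) holds whatever the order. This proves theorem 2.

Corollary 1 follows by using windows with axes $e_i(x)$ and semi-axes $\varepsilon^{1/\beta_i}$, where $\varepsilon=\min\{1,(\log^4n/n)^{\beta/(2\beta+1)}\}$. For this field $b\le2A\varepsilon$ and $V\le9\varepsilon^{-1/\beta}$.

### Proof of theorem 3

Put $r=1,2,3$ in cases (a), (b), (c), respectively. Fix an integer $k\ge3$, let $W$ be a large integer, and put $Q=W^k$. Constants $C$ may now depend on $k$. We write $A\approx B$ if $W^{-C_0}\le A/B\le W^{C_0}$ for all large $W$, with $C_0$ *independent* of $k$.

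**Lemma 3**

*There are a number $\delta>0$, a set $\mathcal A\subset[1/4,1/2]$ of $L$ points, slopes $a(s)\in[0,1]^r$ for $s\in\mathcal A$, and a finite set $\mathcal Z\subset\mathbb R^r$ partitioned into $\mathcal Z_+,\mathcal Z_0,\mathcal Z_-$, with $\mathcal Z_0\subset[1/4,1/2]^r$, such that:*

(i) *distinct points of $\mathcal A$, and distinct points of $\mathcal Z$, are at least $4\delta$ apart in the supremum norm;*

(ii) *$z\pm(s'-s)a(s)\in\mathcal Z_\pm$ whenever $z\in\mathcal Z_0$ and $s,s'\in\mathcal A$ are distinct;*

(iii) *$\delta$ is a constant multiple of $Q^{-(r+1)}$, $L\approx Q^r$, and $|\mathcal Z_0|\delta^r\approx1$.*

*Proof.* Let $\theta=2^{1/k}$. Identify $u=\sum_{i=0}^{k-1}u_i\theta^i\in\mathbb Z[\theta]$ with its vector of coefficients, and put $[u]=\max_i|u_i|$. Then $[uu']\le2k[u][u']$, and each of the $k$ conjugates of $u$ has modulus at most $2k[u]$. If $u\ne0$, the product of the conjugates is a non-zero integer. Hence

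$$|u|\ge(2k[u])^{1-k}. \tag{12}$$

Let $U=W^r$ and $Z=2kUW$. Among the elements with coefficients in $\{0,\dots,U-1\}$, choose a largest set $\mathcal U$ on which $\sum_iu_i^2$ is constant. Its size $L$ satisfies $U^{k-2}/k\le L\le U^k$.

For $u\in\mathcal U$ and $0\le j<r$, define $c_j(u)\in\mathbb Z[\theta]$ by letting its coefficient of $\theta^{k-1-i}$ be the digit of $W^j$ in the base $W$ expansion of $u_i$. Put $c(u)=(c_0(u),\dots,c_{r-1}(u))$. For $\xi\in\mathbb Z[\theta]^r$, define the additive function

$$F(\xi)=\sum_{j=0}^{r-1}W^j\times(\text{coefficient of }\theta^{k-1}\text{ in }\xi_j).$$

The coefficient of $\theta^{k-1}$ in a product $uu'$ is $\sum_iu_{k-1-i}u_i'$. For distinct $u,u'\in\mathcal U$ it follows that

$$F\{(u'-u)c(u)\}=\sum_iu_i(u_i'-u_i)=-\frac12\sum_i(u_i'-u_i)^2<0. \tag{13}$$

Moreover $[(u'-u)c_j(u)]\le Z$ for each $j$.

Let $\Xi$ be the set of $\xi$ with all $[\xi_j]\le2Z$. On the elements whose coefficients all lie in $\{0,\dots,Z\}$, the function $F$ takes at most $ZU$ values. So some set $\Xi_0$ of at least $Z^{kr}/(ZU)$ such elements has a common value $F_0$. Put $\Xi_+=\{\xi\in\Xi:F(\xi)<F_0\}$, and let $\Xi_-$ be the rest of $\Xi$. By (13), $\xi\pm(u'-u)c(u)\in\Xi_\pm$ for $\xi\in\Xi_0$.

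Finally, rescale by

$$s=\frac14+\frac u{8kU},\qquad z_j=\frac14+\frac{\xi_j}{8kZ},\qquad a(s)=\frac{c(u)}{2kW},\qquad4\delta=(8kZ)^{-k}.$$

This gives (ii), and (12) gives (i). Part (iii) follows from the counts above, the upper bound on $|\mathcal Z_0|$ being a consequence of (i). ∎

*The densities.* First suppose that $d=r+2$, and write $x=(s,t,y)$ with $y\in\mathbb R^r$. Let $\eta=Q^{-\kappa}$, where $\kappa=1/4,\ 1/7,\ 1/10$ in cases (a), (b), (c). Put

$$\alpha=\eta\delta,\qquad I=\mathcal A+[-\alpha,\alpha].$$

The *cells* $z+[-\delta,\delta]^r$, $z\in\mathcal Z$, are disjoint. For $s,t\in I$, write $s_0,t_0$ for the nearest points of $\mathcal A$. The set $I\times I\times\mathbb R^r$ is a union of $L^2$ *rods*. A *block* is the part of one rod in which $y$ lies in a given cell with centre in $\mathcal Z_0$.

Assign an arbitrary sign to each block, and denote the assignment by $\omega$. Define a colouring $g_\omega$ as follows.

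* If $s\notin I$ and $t\notin I$, the colour is $0$.
* If $t\in I$ and $s\notin I$, the colour is $+1$.
* If $s\in I$ and $t\notin I$, the colour is $-1$.
* In a rod, each block has its assigned sign. The colour is $+1$ where $y$ lies in a cell with centre in $\mathcal Z_+$, and is $-1$ in the rest of the rod.

Let $c_*=3^{-d}/4$. For $x\in[-1,2]^d$, put

$$f_\omega(x)=c_*\{2+g_\omega(x)\},\qquad f_\omega\{x+(4,0,\dots,0)\}=c_*\{2-g_\omega(x)\},$$

and let $f_\omega$ vanish elsewhere. Then $f_\omega\in\mathcal F$. Every window centred in $S$ lies in $[-1,2]^d$, so $b(x)=0$ whenever the colour is constant on $E_x$.

*The risk.* Each block lies in $S$ and has volume $2^{r+2}\alpha^2\delta^r$. Given $n$, choose the smallest $W$ for which this volume is at most $1/n$. Then

$$n\asymp\alpha^{-2}\delta^{-r}\asymp Q^{2\kappa+(r+1)(r+2)}. \tag{14}$$

Changing one sign changes $f_\omega$ by a squared Hellinger distance of at most $1/n$. The corresponding laws of the sample have Hellinger affinity at least $\{1-1/(2n)\}^n\ge1/2$. Any rule for guessing that sign therefore has average error probability bounded below by a positive constant.

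An estimator $\check f$ gives such a rule, by choosing on each block the nearer in $L_2$ of the two possible constants. A wrong guess costs at least $c_*^2$ times the volume of the block. Averaging over $\omega$, as in Assouad's lemma (Tsybakov, 2009, chapter 2), we obtain

$$\max_\omega\mathbb E\int_S(\check f-f_\omega)^2\ge C^{-1}L^2\alpha^2|\mathcal Z_0|\delta^r\approx L^2\alpha^2. \tag{15}$$

We now construct, for each $\omega$, an allowed field such that

$$\int_Sb^2\le C\eta L^2\alpha^2,\qquad V/n\le W^{C_0}\eta L^2\alpha^2. \tag{16}$$

Note that $\eta L^2\alpha^2=\eta^3L^2\delta^2$.

*Windows in the rods.* Put $\mu=\eta\alpha$. Let $\zeta=\mu$ in cases (a) and (b), and let $\zeta=L\alpha\mu\le\mu$ in case (c). A *needle* is an ellipsoid with one semi-axis $1$, one semi-axis $\zeta$ and $r$ semi-axes $\mu$. It has $v=v_0$, where $v_0=\zeta\mu^r$.

Let $d_1$ and $d_2$ be the distances of $s$ and $t$ from the set of endpoints of $I$. Call a point of a rod *regular* if $d_1,d_2>\zeta$ and if $y$ is more than $4\alpha$ from the boundary of every cell, in the supremum norm. The irregular rod points in $S$ have volume at most

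$$CL^2(\alpha\zeta+\alpha^3/\delta)\le C\eta L^2\alpha^2.$$

Let $x=(s,t,y)$ be regular with colour $+1$. Put $a=a(s_0)$ if $x$ is in a block, and $a=0$ otherwise. Give $x$ the needle with long axis in the direction $(1,0,a)$ and with its $\zeta$ axis in the $t$ direction. Any point $(s',t',y')$ of this needle has $t'$ in the same interval of $I$ as $t$, and satisfies

$$\|y'-y-(s'-s)a\|_\infty\le2\mu.$$

If $s'\notin I$, its colour is $+1$. If $s'\in I$, then $y'$ is within $2\alpha+2\mu\le4\alpha$ of $y+(s_0'-s_0)a$. Let $z$ be the centre of the cell containing $y$. By regularity, $y'$ lies in the cell with centre $z+(s_0'-s_0)a$.

If $x$ is not in a block, this centre is $z\in\mathcal Z_+$. If $x$ is in a block, then either $s_0'=s_0$ and the point lies in the same block, or the centre belongs to $\mathcal Z_+$ by lemma 3(ii). In every case the colour is $+1$, so $b(x)=0$.

For a regular point of colour $-1$, exchange the roles of $s$ and $t$, and use $a=-a(t_0)$ in a block. Outside the blocks take $a=0$, so that $y'$ remains in the same cell as $y$, or outside all cells. Again $b(x)=0$.

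*Windows outside the rods.* Here the colour is constant on $(s-d_1,s+d_1)\times(t-d_2,t+d_2)\times\mathbb R^r$. The image of Lebesgue measure on the line under $d_i$ has density at most $4L$, and $d_i\le1$ on $S$. In particular,

$$\operatorname{vol}\{x\in S:d_1d_2<v_0\}\le CL^2v_0\log(1/v_0). \tag{17}$$

In cases (a) and (b), this is at most $C\eta L^2\alpha^2$. All the windows still to be specified are parallel to the coordinate axes. Since $b\le1$ everywhere, the first part of (16) will hold provided that $b=0$ outside a set of volume $C\eta L^2\alpha^2$.

*Case* (a). Outside the rods, use semi-axes $(d_1/2,d_2/2,1)$ when $d_1d_2\ge v_0=\mu^2$. Then $b=0$. Give the remaining points, including the irregular rod points, semi-axes $(\mu,\mu,1)$. The first part of (16) follows from (17).

All the needles, including these last windows, lie in the set where $s$ or $t$ is within $2\mu$ of $I$. They contribute at most $CL\alpha/\mu^2$ to $V$. Across any other window, $d_1$ and $d_2$ change by factors between $1/2$ and $3/2$. Those windows therefore contribute at most

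$$C\int_{[-1,2]^3}\min\{1/v_0,\,1/(d_1d_2)\}\le CL^2\log^2(1/v_0),$$

which is of smaller order. By (14),

$$V/n\le CL\delta^2/\eta\approx\eta^3L^2\delta^2,$$

because $\eta^4L\approx1$.

*Case* (b). Outside the rods, use semi-axes $(d_1,v_0/d_1,1,1)$ when $d_1d_2\ge v_0=\mu^3$. Then $b=0$. Give all remaining points a fixed needle. The determinant is constant, and the first part of (16) follows from (17). Also

$$V/n\le C/(nv_0)\le C\delta/\eta^4\approx\eta^3L^2\delta^2,$$

because $\eta^7L^2\delta\approx1$.

*Case* (c). Outside the rods, suppose that $\min(d_1,d_2)\ge\zeta$ and $\max(d_1,d_2)\ge\mu$. Use a needle whose $\zeta$ axis follows the coordinate with the smaller $d_i$, and whose long axis follows a coordinate of $y$. Then $b=0$. The other points outside the rods have volume at most $C(L\zeta+L^2\mu^2)\le C\eta L^2\alpha^2$. Give them, and the irregular rod points, a fixed needle. Every window is now a needle, so the eigenvalues are constant. Also

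$$V/n\le C/(nv_0)\le C/(\eta^7L)\approx\eta^3L^2\delta^2,$$

because $\eta^{10}L^3\delta^2\approx1$.

*Conclusion.* By (15) and (16), the ratio of risk to benchmark is at least $W^{-C_0}Q^\kappa=Q^{\kappa-C_0/k}$ for some $\omega$, with $C_0$ independent of $k$. In the three cases,

$$\frac{\kappa}{2\kappa+(r+1)(r+2)}=\frac1{26},\quad\frac1{86},\quad\frac1{202}.$$

In view of (14), choosing $k$ large enough gives (7) for all large $n$.

If $d>r+2$, let the colouring be independent of the additional coordinates, and give every window semi-axis $1$ in each of them. The bounds (15) and (16) change only by constants, and constancy of the determinant or of the eigenvalues is preserved. ∎

### Proof of proposition 1

Let $d=3$. Use the preceding construction with $I=[1/2-\alpha,1/2+\alpha]$ and $2\alpha=n^{-1/3}$, so that there is a single rod. Cut the rod at the multiples of $2\alpha$. Let every resulting cube contained in $S$ be a block, and colour the rest of the rod $-1$. The argument for (15) gives a worst-case risk of at least $C^{-1}n^{-2/3}$.

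Let $d_3$ be the distance from $y$ to the nearest multiple of $2\alpha$. The colour is constant on the open axis-parallel box centred at $x$ with the following half-sides:

* $(d_1,d_2,1)$ outside the rod;
* $(1,d_2,d_3)$ at rod points of colour $+1$;
* $(d_1,1,d_3)$ at rod points of colour $-1$.

Use these as semi-axes when their product is at least $1/n$. Otherwise use a fixed diagonal matrix with $v=1/n$.

In each of the three regions, the image of Lebesgue measure under the relevant pair of distances has bounded density. In the rod, this is because the width $2\alpha$ offsets the density $O(1/\alpha)$ of $d_3$. Hence

$$\int_S\left(b^2+\frac1{nv}\right)\le C\int_0^1\!\!\int_0^1\min\left(1,\frac1{npq}\right)dp\,dq\le\frac{C\log^2n}{n}.$$

The ratio of risk to the modified benchmark is therefore at least $C^{-1}n^{1/3}/\log^2n$. Higher dimensions are handled as in theorem 3. ∎
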